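# Trembling-Hand Perfection without a Mediator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which refinement of correlated equilibrium describes the trembling-hand perfect outcomes of pre-play communication? Every such outcome is an *approximately perfect correlated equilibrium* (APCE) in the sense of Dhillon and Mertens (1996). We prove a converse that uses no mediator. Consider a finite game with at least four players and rational payoffs, and a rational APCE that gives each player with nonconstant payoffs more than her worst APCE. This distribution is the exact outcome of an extensive-form perfect equilibrium of finite cheap talk in which messages can be addressed to groups. Perfect cheap-talk outcomes are therefore dense in the set of APCEs whenever no such player is indifferent among all APCEs. With three players, the converse holds with a mediator who receives messages and never errs. In an example, cheap talk attains an outcome that no correlation device can approximate in perfect equilibrium.

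**Keywords:** Correlated Equilibrium, Perfection, Cheap Talk, Unmediated Communication

**JEL classification codes:** C72, D83

## 1. Introduction

Correlated equilibrium (Aumann, 1974) owes much of its appeal to an equivalence. However players communicate before a game, every Nash outcome is a correlated equilibrium. Conversely, with enough players, conversation alone attains every correlated equilibrium with rational probabilities (Bárány, 1992; Forges, 1990; Gerardi, 2004).

Several trembling-hand refinements of correlated equilibrium have been proposed, and they disagree because they locate mistakes in different places. Most recently, Kline, Huang, and Man (2026) define *correlated perfect equilibrium* (CPE) through a common perturbation of the mediator's distribution. They leave open where such a perturbation comes from and how players behave after the messages it creates. We ask the corresponding question about conversation: if the only mistakes are independent trembles of the players themselves, which correlated equilibria survive?

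The relevant concept turns out to be the *approximately perfect correlated equilibrium* (APCE) of Dhillon and Mertens (1996). It is easy to see that every perfect outcome of a communication game is an APCE (Lemma 1).

Our main result (Theorem 1) is a converse. Suppose there are at least four players, payoffs are rational, and messages can be addressed to groups. Then a rational APCE is the exact outcome of a perfect equilibrium of finite cheap talk, provided each player with nonconstant payoffs strictly prefers it to some other APCE. If no such player is indifferent among all APCEs, the closure of the set of perfect cheap-talk outcomes is thus exactly the set of APCEs (Corollary 1). Incentive constraints may hold with equality, which is the case in which perfection matters.

Three difficulties separate this result from its Nash and sequential counterparts.

First, an APCE is supported by a device whose probabilities change as the trembles vanish. A conversation has fixed rules, so these probabilities must be produced by the players' mistakes. Each player remembers her own mistakes, and she must remain willing to obey after making them.

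Second, trembles can garble any recommendation into any other. A player who is exactly indifferent will disobey after an arbitrarily small adverse change in her beliefs. Errors must therefore be cancelled exactly.

Third, existing protocols make a single deviation irrelevant, typically by majority rule. Once others tremble, each speaker is pivotal with positive probability, and those events determine her incentives.

We resolve the first two difficulties with a sampling rule whose probabilities are polynomials in the players' error rates. We resolve the third by choosing trembles that exactly undo one another from each player's point of view.

Section 2 defines the concepts and describes the set of APCEs. Section 3 states the main results and shows that conversation can outperform every correlation device. Section 4 compares the attainable outcomes with CPE. The proofs are collected in the Appendix.

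### Related Literature

Myerson (1986) introduced *acceptable correlated equilibrium*. Dhillon and Mertens (1996) defined *perfect correlated equilibrium* (PCE) using a fixed correlation device. They also characterized APCEs, proved that they are acceptable, and argued in favor of PCE. Chatterji and Govindan (2006) study the message spaces needed for PCE, and Luo, Qiao, and Sun (2022) recover a revelation principle by allowing subjective beliefs about trembles. These papers take a mediator as given.

The closest implementation results concern weaker equilibrium notions. Bárány (1992) and Forges (1990) dispense with the mediator in Nash equilibrium with four or more players. Gerardi (2004) obtains sequential equilibrium with five or more, and Geffner and Halpern (2023) with four or more. Sequential equilibrium permits weakly dominated actions and so does not refine correlated equilibrium in this setting. Our punishment condition resembles that of Ben-Porath (1998). Gerardi and Myerson (2007) and Sugaya and Wolitzky (2021) show that, for sequential equilibrium in Bayesian and multistage games, it matters whether the mediator can tremble. To our knowledge, no general implementation theorem was available for perfect equilibrium.

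We borrow three tools. The stationary-distribution argument in Lemma 2 comes from Hart and Schmeidler (1989), Nau and McCardle (1990), and Myerson (1997). We use the secure computation theorem of Ben-Or, Goldwasser, and Wigderson (1988), as is standard in work on replacing mediators. Finally, inverting a noisy channel with signed weights is the idea behind probabilistic error cancellation (Temme, Bravyi, and Gambetta, 2017). Here the signed weights must be absorbed into genuine strategies.

## 2. Preliminaries

Let $G=(N,(S_i),(u_i))$ be a finite game with players $N=\{1,\dots,n\}$. Write $S=\prod_iS_i$ and extend payoffs multilinearly. We write $\delta_s$ for a point mass and $|\zeta|$ for the sum of the entries of a signed measure $\zeta$. A player is *disinterested* if her payoff is constant on $S$.

A *communication game* is a finite extensive game with perfect recall in which a payoff-irrelevant phase is followed by simultaneous play of $G$. It is a *cheap-talk game* if it has no chance moves and the first phase consists of a fixed schedule of rounds. In each round, players simultaneously send messages from fixed finite alphabets. Each message is addressed to a specified set of players and is observed by exactly those players and the sender.

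A behavior profile $\beta$ is *perfect* (Selten, 1975) if there are completely mixed profiles $\beta^\nu\to\beta$ such that, at every information set, every choice used by $\beta$ is optimal given $\beta^\nu$ elsewhere. A *perfect outcome* is the distribution on $S$ induced by such a profile. *Quasi-perfection* (van Damme, 1984) instead requires each continuation strategy of $\beta_i$ to be optimal against $\beta^\nu_{-i}$. A PCE is a perfect outcome of a communication game whose first phase is a single chance move with private signals.

### Approximately Perfect Correlated Equilibrium

**Definition 1.** An *$\varepsilon$-system* is a distribution $\mu$ on a finite product $\prod_iM_i$ of message sets. Each message $m_i$ carries an *intention* $s_i(m_i)\in S_i$ and a *kernel* $\sigma_i(m_i)\in\Delta S_i$ that gives the intention probability at least $1-\varepsilon$. For all $i$, $m_i$ and $a\in S_i$, we require *obedience*:

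$$
\Lambda_i(m_i,a):=\sum_{m_{-i}}\mu(m)\big[u_i(s_i(m_i),\sigma_{-i}(m_{-i}))-u_i(a,\sigma_{-i}(m_{-i}))\big]\ge0 .
$$

We call $\Lambda_i(m_i,a)$ a *slack*. The system is *trembling* if all kernels are completely mixed.

**Definition 2.** A distribution $\rho\in\Delta S$ is an *APCE* if it is a limit, as $\varepsilon\to0$, of the distributions of intentions in trembling $\varepsilon$-systems.

This is the concept of Dhillon and Mertens (1996), formulated so that the device carries out any mixing among best replies. The device may vary with $\varepsilon$, whereas in a PCE it is fixed.

**Lemma 1.** *Every perfect outcome of every communication game is an APCE.*

**Lemma 2.** *There are nonempty sets $A_i\subseteq S_i$, with product $A$, and a set $P$ of triples $(i,s,a)$, where $s\in A_i$ and $a\in S_i$, such that:*

*(a) The APCEs are exactly the correlated equilibria supported in $A$.*

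*(b) For every $\varepsilon>0$, some trembling $\varepsilon$-system has a distribution of intentions with support equal to $A$, and has $\Lambda_i(m_i,a)>0$ exactly when $(i,s_i(m_i),a)\in P$.*

*(c) If, in some APCE, player $i$ strictly prefers $s$ to $a$ when recommended $s$, then $(i,s,a)\in P$.*

By part (a), the APCEs form a face of the correlated equilibrium polytope. Since Dhillon and Mertens already characterize APCEs, the parts that matter here are (b) and (c). Part (b) says that every combination of usable intentions can be given positive probability, which leaves room for garbled recommendations. The triples outside $P$ are the ties that our construction must preserve exactly.

## 3. Perfect Outcomes of Unmediated Communication

Call an APCE $\rho$ *enforceable* if, for each player $i$ who is not disinterested, some APCE $\rho^i$ satisfies $u_i(\rho^i)<u_i(\rho)$.

**Theorem 1.** *Let $G$ have at least four players and rational payoffs. Every enforceable APCE with rational probabilities is the outcome of a perfect equilibrium of a cheap-talk game. The equilibrium can be chosen to be quasi-perfect as well.*

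**Corollary 1.** *Let $G$ have at least four players and rational payoffs. Suppose each player is either disinterested or not indifferent among all APCEs. Then the set of APCEs is the closure of the set of perfect outcomes of cheap-talk games.*

Indeed, the APCEs form a rational polytope, and the hypothesis makes every point of its relative interior enforceable. Lemma 1 gives the reverse inclusion. The hypothesis holds, for instance, if each player strictly ranks two perfect equilibria of $G$.

A mediator who never errs lets us drop rationality and one player.

**Theorem 2.** *Let $G$ have at least three players. Every enforceable APCE is a perfect outcome of a communication game in which each player sends one private message to a mediator and receives one private reply. The mediator follows a fixed random rule and does not tremble.*

To see the idea, let each player report a count $x_j$. The count is zero in equilibrium, and a positive count triggers the punishment $\rho^j$ with some probability. By mistake, the count is at least $v$ with probability $q_j^v$. A fixed rule applied to the counts then generates probabilities that are polynomials in $(q_1,\dots,q_n)$.

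All the $q_j$ equal a common $q$. Player $i$ knows her own count, however, so her beliefs are governed by the polynomial in which $q_i$ is left free. For distinct players $i,j,k$, consider the identity

$$
(q_jq_k+q_i^2)-q_i(q_j+q_k)=(q_j-q_i)(q_k-q_i).
$$

For every player other than $i$, the right side vanishes. All of them therefore agree that two events with weights $q_jq_k+q_i^2$ and $q_j+q_k$ have likelihood ratio exactly $q$, whatever mistakes they have made themselves. Both events also remain possible for player $i$ when she has made no mistake. This lets us balance rare recommendations against player $i$'s trembles in $G$.

### An Illustrative Example

| | $x_2$ | $y_2$ | $z_2$ | $w_2$ | $d_2$ |
|---|---|---|---|---|---|
| $x_1$ | $0,0$ | $0,0$ | $0,0$ | $0,0$ | $0,-1$ |
| $y_1$ | $0,0$ | $1,-3$ | $-3,1$ | $-1,-9$ | $0,-1$ |
| $z_1$ | $0,0$ | $-3,1$ | $1,-3$ | $-1,-9$ | $0,-1$ |
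| $w_1$ | $0,0$ | $-1,1$ | $-1,0$ | $0,2$ | $1,-1$ |

*Figure 1. Payoffs of players 1 and 2 before bonuses.*

In addition to the payoffs in Figure 1, player 1 receives 5 when $x_2$ is played, and player 2 receives 5 when $y_1$ or $z_1$ is played. The bonuses do not affect best replies, so we omit them from incentive calculations. Players 3 and 4 have one strategy each and share player 2's payoff. Let $\rho$ put probability $1/2$ on each of $(y_1,x_2)$ and $(z_1,x_2)$. It pays everyone 5.

**Cheap talk attains $\rho$.** Consider a direct device with weight 1 on each of $(y_1,x_2)$, $(z_1,x_2)$ and $(w_1,w_2)$, weight $\eta^2$ on $(y_1,y_2)$, and weight $5\eta^2$ on $(w_1,y_2)$. Player 2 trembles from $w_2$ to $d_2$ with probability $\eta$, and from $x_2$ to $z_2$ with probability $\eta^3$. Every other mistake has probability $\eta^4$.

To leading order, obeying $w_1$, $y_1$ and $z_1$ earns player 1 the weighted payoffs $\eta$, $\eta^2$ and $\eta^3$, while each deviation earns at most zero. Player 2's recommendations are strict best replies to player 1's intentions. By Lemma 2(a), the Nash equilibria $\rho$ and $(w_1,w_2)$ are therefore APCEs. The latter pays $(0,2,2,2)$, so $\rho$ is enforceable and Theorem 1 applies.

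**No PCE uses $y_1$ or $z_1$.** In a correlated equilibrium, $d_2$ is not played. Comparing $w_1$ with $x_1$ then shows that $w_1$ never meets $y_2$ or $z_2$. Adding the four constraints that compare $y_i$ and $z_i$ with $x_i$ shows that $y_1$ and $z_1$ meet only $x_2$.

Now fix a device and an equilibrium. For a signal of player 2, let $p_y$ and $p_z$ be its joint probabilities with $y_1$ and $z_1$. If $p_y+p_z>0$, then $x_2$ is optimal at that signal, so $p_y\le3p_z$ and $p_z\le3p_y$. Hence $p_yu_1(y_1,t)+p_zu_1(z_1,t)\le0$ for every $t\in S_2$, with strict inequality for $t=w_2$. If player 1 uses $y_1$ or $z_1$, she thus gains against every completely mixed strategy by replacing both with $x_1$.

Every PCE therefore gives players 2, 3 and 4 at most 2. Under perfection, conversation can achieve strictly more than a correlation device.

## 4. Examples

Two examples studied by Kline, Huang, and Man (2026) show that the perfect outcomes of communication neither contain nor are contained in the set of CPEs.

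**Example 1.** In Myerson's (1986) three-player game, which is their Example 1, the profile $(y_1,y_2,y_3)$ is a CPE, while the only acceptable correlated equilibrium is $(x_1,x_2,x_3)$. APCEs are acceptable (Dhillon and Mertens, 1996). By Lemma 1, no communication game has this CPE as a perfect outcome.

**Example 2.** Their Example 2 exhibits a PCE $\rho$ of a three-player game that is not a CPE. Player 3 is disinterested, and $\rho$ pays $1/2$ to players 1 and 2. Conditioning $\rho$ on $x_3$ gives a correlated equilibrium that pays player 1 zero. Conditioning on $y_3$ gives one that pays player 2 zero. Both are APCEs by Lemma 2(a), so $\rho$ is enforceable and Theorem 2 implements it. After adding a disinterested fourth player, Theorem 1 implements it without a mediator.

## 5. Conclusion

With four or more players and rational payoffs, independent mistakes in a conversation can generate the common perturbation needed to support any rational, enforceable APCE. Every player remains rational after every message, including those that follow her own mistakes. Under the hypothesis of Corollary 1, APCE thus stands to perfect equilibrium as correlated equilibrium stands to Nash equilibrium, up to closure.

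We have not determined which APCEs are attainable when some interested player receives her lowest APCE payoff. Our protocol also uses group messages in its first two stages, and we do not know whether bilateral messages alone suffice.

## References

Asharov, G., and Y. Lindell (2017): "A Full Proof of the BGW Protocol for Perfectly Secure Multiparty Computation," *Journal of Cryptology*, 30, 58–151.

Aumann, R. J. (1974): "Subjectivity and Correlation in Randomized Strategies," *Journal of Mathematical Economics*, 1, 67–96.

Bárány, I. (1992): "Fair Distribution Protocols or How the Players Replace Fortune," *Mathematics of Operations Research*, 17, 327–340.

Ben-Or, M., S. Goldwasser, and A. Wigderson (1988): "Completeness Theorems for Non-Cryptographic Fault-Tolerant Distributed Computation," *Proceedings of STOC*, 1–10.

Ben-Porath, E. (1998): "Correlation without Mediation: Expanding the Set of Equilibrium Outcomes by 'Cheap' Pre-play Procedures," *Journal of Economic Theory*, 80, 108–122.

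Chatterji, S., and S. Govindan (2006): "Message Spaces for Perfect Correlated Equilibria," *Economic Theory*, 28, 475–479.

Dhillon, A., and J.-F. Mertens (1996): "Perfect Correlated Equilibria," *Journal of Economic Theory*, 68, 279–302.

Forges, F. (1990): "Universal Mechanisms," *Econometrica*, 58, 1341–1364.

Geffner, I., and J. Y. Halpern (2023): "Communication Games, Sequential Equilibrium, and Mediators," arXiv:2309.14618.

Gerardi, D. (2004): "Unmediated Communication in Games with Complete and Incomplete Information," *Journal of Economic Theory*, 114, 104–131.

Gerardi, D., and R. B. Myerson (2007): "Sequential Equilibria in Bayesian Games with Communication," *Games and Economic Behavior*, 60, 104–134.

Hart, S., and D. Schmeidler (1989): "Existence of Correlated Equilibria," *Mathematics of Operations Research*, 14, 18–25.

Kline, J. J., W. Huang, and P. Man (2026): "Correlated Perfect Equilibrium," arXiv:2510.07906, version of August 31, 2026.

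Luo, X., Y. Qiao, and Y. Sun (2022): "A Revelation Principle for Correlated Equilibrium under Trembling-Hand Perfection," *Journal of Economic Theory*, 200, 105396.

Myerson, R. B. (1986): "Acceptable and Predominant Correlated Equilibria," *International Journal of Game Theory*, 15, 133–154.

Myerson, R. B. (1997): "Dual Reduction and Elementary Games," *Games and Economic Behavior*, 21, 183–202.

Nau, R. F., and K. F. McCardle (1990): "Coherent Behavior in Noncooperative Games," *Journal of Economic Theory*, 50, 424–444.

Pease, M., R. Shostak, and L. Lamport (1980): "Reaching Agreement in the Presence of Faults," *Journal of the ACM*, 27, 228–234.

Selten, R. (1975): "Reexamination of the Perfectness Concept for Equilibrium Points in Extensive Games," *International Journal of Game Theory*, 4, 25–55.

Sugaya, T., and A. Wolitzky (2021): "The Revelation Principle in Multistage Games," *Review of Economic Studies*, 88, 1503–1540.

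Temme, K., S. Bravyi, and J. M. Gambetta (2017): "Error Mitigation for Short-Depth Quantum Circuits," *Physical Review Letters*, 119, 180509.

van Damme, E. (1984): "A Relation between Perfect Equilibria in Extensive Form Games and Proper Equilibria in Normal Form Games," *International Journal of Game Theory*, 13, 1–13.

## Appendix A. Omitted Proofs

### A.1. Approximately perfect correlated equilibria

**Proof of Lemma 1.** Let $\beta^\nu\to\beta$ support a perfect equilibrium, and fix $\varepsilon\in(0,1)$. For large $\nu$, at each information set $h$ where player $i$ chooses a strategy in $G$, we can write $\beta_i^\nu(h)=(1-\varepsilon)\beta_i(h)+\varepsilon\eta_h$ with $\eta_h$ completely mixed.

Let a device simulate the first phase under $\beta^\nu$. It then draws $s$ from $\beta_i(h)$, independently across players, and sends $(h,s)$. Give this message the intention $s$ and the kernel $(1-\varepsilon)\delta_s+\varepsilon\eta_h$. The result is a trembling $\varepsilon$-system whose distribution of intentions tends to the outcome of $\beta$. ∎

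**Proof of Lemma 2.** Let $A_i(\varepsilon)$ be the set of intentions of player $i$ that have positive probability in some trembling $\varepsilon$-system. It is nonempty because perfect equilibria exist. It shrinks as $\varepsilon$ falls, so it equals a fixed set $A_i$ for small $\varepsilon$.

Let $P(\varepsilon)$ be the set of triples $(i,s,a)$ such that some $\varepsilon$-system with intentions in $A$, trembling or not, has positive slack against $a$ at a message with intention $s$. It too equals a fixed set $P$ for small $\varepsilon$. Fix $\varepsilon$ in the range where both have stabilized.

Three operations preserve obedience. We may mix systems. We may merge messages with the same intention and kernel. We may also *split* a message by an independent lottery into messages whose intentions are best replies at the original message and whose kernels average to the original kernel.

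*Step 1: multipliers.* Let $M_i=A_i\times S_i$. Give the message $(s,t)$ the intention $s$ and the kernel $\kappa(s,t)=(1-\varepsilon)\delta_s+\varepsilon\delta_t$. For each $s$, these kernels form a basis of $\mathbb R^{S_i}$. Let $\mathcal C$ be the cone of nonnegative obedient measures on $M=\prod_iM_i$.

For multipliers $\alpha_i(a\mid m_i)\ge0$, put

$$
g_i(m_i)=\sum_a\alpha_i(a\mid m_i)\big[u_i(a,\cdot)-u_i(s_i(m_i),\cdot)\big],\qquad
\Psi(m)=\sum_i\Big\langle g_i(m_i),\bigotimes_{j\ne i}\kappa(m_j)\Big\rangle .
$$

Strict complementarity in linear programming gives $\mu^*\in\mathcal C$, with slacks $\Lambda^*$, and multipliers such that $\Psi\ge0$, $\mu^*+\Psi>0$ and $\alpha+\Lambda^*>0$ in every coordinate. Every $\mu\in\mathcal C$ satisfies $\sum\mu\Psi=-\sum\alpha\Lambda$. Hence $\Psi$ vanishes on its support, and $\alpha$ vanishes wherever it has positive slack.

*Step 2: $\Psi$ is identically zero.* Take a trembling $\varepsilon/2$-system $\mu^\circ$ that uses every element of every $A_i$, and discard messages of probability zero. Let $B(b)$ be the set of best replies at its message $b$.

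The kernel at $b$ is completely mixed, so we can split off a small part with any intention in $B(b)$ and obtain a trembling $\varepsilon$-system. Thus $B(b)\subseteq A_i$.

The kernel at $b$ is also a strictly positive combination of the basis $\kappa(s_i(b),\cdot)$. We can therefore split $b$ into all the messages in $B(b)\times S_i$, with positive weights. Doing so and merging gives a member of $\mathcal C$. By Step 1:

- $\Psi=0$ on $\prod_i(B(b_i)\times S_i)$ whenever $\mu^\circ(b_1,\dots,b_n)>0$;
- $\alpha_i(\cdot\mid m_i)$ is supported in $B(b)$ whenever $m_i\in B(b)\times S_i$.

Consider the Markov chain on $M_i$ that moves from $m_i$ to $(a,t)$ at rate $\alpha_i(a\mid m_i)/|S_i|$. Each set $B(b)\times S_i$ is closed. The slack against one's own intention is zero, so $\alpha_i(s_i(m_i)\mid m_i)>0$, and messages with the same intention communicate.

A stationary distribution $\lambda_i$ satisfies $\sum_{m_i}\lambda_i(m_i)g_i(m_i)=0$. Averaging $\Psi\ge0$ over products of stationary distributions shows that $\Psi=0$ at every profile of recurrent messages.

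Now fix any $m_i$. Choose $b$ in the support of $\mu^\circ$ with $m_i\in B(b_i)\times S_i$, and choose a recurrent intention $a\in B(b_i)$. Write $\kappa(m_i)=\sum_tc_t\kappa(a,t)$. For $m_{-i}\in\prod_{j\ne i}(B(b_j)\times S_j)$,

$$
0=\Psi(m_i,m_{-i})-\sum_tc_t\Psi((a,t),m_{-i})
=\Big\langle g_i(m_i)-\sum_tc_tg_i(a,t),\ \bigotimes_{j\neq i}\kappa(m_j)\Big\rangle .
$$

These product kernels span $\mathbb R^{S_{-i}}$, so $g_i(m_i)=\sum_tc_tg_i(a,t)$. Each pair $(\kappa(m_i),g_i(m_i))$ is thus a linear combination of the pairs of recurrent messages. Since $\Psi$ is multilinear in these pairs, $\Psi\equiv0$. Hence $\mu^*$ has full support.

*Step 3: the slacks of $\mu^*$.* Since $\Psi\equiv0$, the last calculation shows that every linear relation among the $\kappa(m_i)$ also holds among the $g_i(m_i)$. So $g_i=h_i\circ\kappa$ for a linear map $h_i$. Averaging over a stationary distribution gives a completely mixed $\bar\sigma$ with $h_i(\bar\sigma)=0$.

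Let $(i,s,a)\in P$. Splitting an $\varepsilon/2$-system that witnesses this gives a member of $\mathcal C$ with positive slack against $a$ at the message $(s,s)$. Let $p$ be player $i$'s belief about realized actions at that message. Since $s$ is a best reply to $p$, we have $\langle g_i(s,t),p\rangle\le0$ for all $t$. Equality holds for $t=s$ by Step 1.

It follows that $\langle h_i(\delta_t),p\rangle\le0$ for all $t$, and $h_i(\bar\sigma)=0$ forces equality throughout. So $\langle g_i(s,t),p\rangle=0$ for every $t$. This gives $\alpha_i(a\mid(s,t))=0$, and hence $\Lambda_i^*((s,t),a)>0$. Slacks for triples outside $P$ vanish by the definition of $P$.

*Step 4: conclusion.* Passing to the limit shows that every APCE is a correlated equilibrium supported in $A$. Conversely, such a correlated equilibrium $\rho$ belongs to $\mathcal C$ when placed on the messages $(s,s)$. This proves (c).

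Normalize $\mu^*$ and let $\mu=(1-\theta)\rho+\theta\mu^*$, where $0<\theta\le1$. This measure has full support, and its slacks are positive exactly on $P$. Replace each kernel by $\kappa'=(1-\tau)\kappa+\tau U$, where $U$ is uniform.

For each intention, express the old basis of kernels in the new one, and transform $\mu$ by these changes of basis. The distribution of intentions is unchanged. Each new slack is a combination of old slacks with the same $(i,s,a)$, and the changes of basis tend to the identity as $\tau\to0$. For small $\tau$ we therefore obtain a trembling $2\varepsilon$-system with full support and the same pattern of slacks. This proves (b). Letting $\theta,\varepsilon\to0$ proves (a). ∎

### A.2. Encoding recommendations

A *symbol* for player $k$ is an element $(s,t^0,t^1,t^2,t^3)$ of $\Sigma_k=A_k\times S_k^4$. A *word* is an element of $Y_k=\Sigma_k^3$, and $Y=\prod_kY_k$. Each word $y$ has an intention $s(y)$ and a *label* $t(y)$:

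- If exactly two symbols agree and position $h$ dissents, use the entries $s$ and $t^h$ of the majority symbol.
- Otherwise, use the entries $s$ and $t^0$ of the first symbol.

Put $\kappa_q(y)=(1-q)\delta_{s(y)}+q\delta_{t(y)}$, and extend $\kappa_q$ linearly to signed measures. Let $o(s)$ be the unanimous word whose symbol is $(s,s,s,s,s)$.

Let $I$ and $J$ map a signed measure on words to the induced measures of intentions and of labels. Let $V^0$ be the identity. For $h=1,2,3$, let $V^h$ replace the symbol in position $h$ by a uniformly drawn different symbol. (If there is only one symbol, $V^h$ is the identity.)

A *code* is a pair $Z=(Z_0,Z_1)$ of signed measures on $Y_k$ for which there is an *effect* $\varphi(Z)\in\mathbb R^{S_k}$ such that, for $h=0,1,2,3$,

$$
IV^hZ_1=0,\qquad JV^hZ_0=IV^hZ_0,\qquad IV^hZ_0+JV^hZ_1=\varphi(Z).
$$

The codes form a vector space $\mathcal Z_k$ defined by rational equations. Writing $Z(q)=Z_0+Z_1/q$, we have

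$$
\kappa_qV^hZ(q)=\varphi(Z)\qquad\text{for all }q\neq0\text{ and }h=0,1,2,3. \tag{1}
$$

Thus the action generated by a code is unchanged if one position is corrupted.

Identify the unanimous words of intention $s$ with $S_k^4$. For a signed measure $\zeta$ on them, $IV^h\zeta=|\zeta|\delta_s$, and $JV^h\zeta$ is its $h$-th marginal. So for $\eta\in\Delta S_k$ and $c\in\mathbb R$,

$$
\big(\delta_{o(s)},\ c(\eta^{\otimes4}-\delta_{o(s)})\big)\ \text{ is a code with effect }(1-c)\delta_s+c\eta. \tag{2}
$$

**Lemma 3.** *Let $0<\varepsilon\le1/4$ and $s\in A_k$, and let $\sigma\in\Delta S_k$ be completely mixed with $\sigma(s)>1-\varepsilon$. There is a code with effect $\sigma$, supported on the words of intention $s$, such that at each of these words $Z_0+Z_1>0$ and $Z_0,Z_1\ge-2\varepsilon(Z_0+Z_1)$.*

**Proof.** Let $w$ be counting measure on the nonunanimous words of intention $s$. Any four signed measures on $S_k$ with equal totals are the marginals of a signed measure on $S_k^4$. So we can choose $w_0$ and $w_1$ on the unanimous words of intention $s$, with $h$-th marginals

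$$
IV^hw-|w|\delta_s-JV^hw\qquad\text{and}\qquad-IV^h(w+w_0),
$$

respectively. Their totals are $-|w|$ and $0$, and $(w+w_0,w_1)$ is a code with effect zero.

Write $\sigma=(1-\varepsilon)\delta_s+\varepsilon\eta$, where $\eta$ is completely mixed. Take the code (2) with $c=\varepsilon$ and add $\lambda(w+w_0,w_1)$. At nonunanimous words the values are $(\lambda,0)$. As $\lambda\downarrow0$, the values at $o(s)$ tend to $(1,b)$ with $-\varepsilon<b\le0$. At the other unanimous words they tend to $(0,b)$ with $b>0$. Any small $\lambda>0$ therefore works. ∎

An element $X$ of $\bigotimes_k\mathcal Z_k$ has *event coordinates* $X(y,d)$, for $y\in Y$ and $d\in\{0,1\}^N$. It also has *slack coordinates* $X_i(y_i,a,d_i)$. These are linear in $X$, and for $X=\bigotimes_kZ^k$ they are

$$
X_i(y_i,a,d_i)=Z^i_{d_i}(y_i)\,\Big\langle u_i(s(y_i),\cdot)-u_i(a,\cdot),\ \bigotimes_{k\ne i}\varphi(Z^k)\Big\rangle .
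$$

Let $\mathcal W$ be the subspace on which the slack coordinates with $(i,s(y_i),a)\notin P$ vanish. Arrange the other coordinates in *groups*. There is one group for each $y$, with $d$ varying. There is also one for each $(i,y_i,a)$ such that $(i,s(y_i),a)\in P$, with $d_i$ varying.

**Lemma 4.** *There are $X^1,\dots,X^L\in\mathcal W$ such that, for each group, some $X^\ell$ is nonzero on it, and the first such $X^\ell$ is nonnegative on it. They can be taken rational if payoffs are rational.*

**Proof.** Take a trembling $\varepsilon/2$-system from Lemma 2(b). Encode each message $m_k$ by a code $Z(m_k)$ from Lemma 3, and set $X_\varepsilon=\sum_m\mu(m)\bigotimes_kZ(m_k)$.

The slack coordinates of $X_\varepsilon$ are $\sum_{m_i}Z_{d_i}(m_i)(y_i)\Lambda_i(m_i,a)$, so $X_\varepsilon\in\mathcal W$. By Lemmas 2(b) and 3, every group has a positive sum, and each coordinate is at least $-2\varepsilon(1+2\varepsilon)^n$ times the sum of its group.

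Suppose $X^1,\dots,X^{\ell-1}$ have been chosen and all vanish on some groups. Restrict $X_\varepsilon$ to the union of these groups, and normalize the restriction to sum to one. The normalized vectors are bounded. A limit point as $\varepsilon\to0$ is nonnegative and lies in the projection of $\mathcal W$, which is closed.

Hence the polyhedron of members of $\mathcal W$ that are nonnegative and sum to one on these groups is nonempty. Choose $X^\ell$ in it, rational if payoffs are rational. Each step removes at least one group, so the process ends. ∎

### A.3. A sampling rule driven by mistakes

Fix an enforceable APCE $\rho$ with punishments $\rho^i$, taking $\rho^i=\rho$ for disinterested players. In the rational case the punishments can be taken rational, by Lemma 2(a). Let $\hat\rho$ and $\hat\rho^i$ be the images of $\rho$ and $\rho^i$ on $Y$ under $s\mapsto(o(s_k))_k$.

For $n\ge4$, say that player $k+h$ (mod $n$) *carries* position $h$ of player $k$'s word. Each player carries at most one position of each other player's word, and none of her own.

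Given a rule $x\mapsto F[x]\in\Delta Y$ and constants $\bar x,\gamma,T$, put $\tau=\gamma q^T$ and consider the following experiment.

1. Counts $x_j\in\{0,\dots,\bar x\}$ are drawn independently, with $\Pr(x_j\ge v)=q^v$ for $v\le\bar x$.
2. Words are drawn from $F[x]$.
3. Each symbol passes through the channel $\mathcal N_\tau=(\mathrm{Id}+\tau\mathcal U)/(1+\tau)$, where $\mathcal U$ redraws it uniformly.
4. On receiving $y_k$, player $k$ plays $(\kappa_q(y_k)+\tau U_k)/(1+\tau)$, where $U_k$ is uniform on $S_k$.

In the experiment *as seen by $i$*, her count $x_i$ is fixed. The symbols she carries do not pass through $\mathcal N_\tau$. Instead, each is either left intact or replaced by a uniformly drawn different symbol, according to a fixed pattern $C$. Let $\Gamma_i(x_i,C)$ be the joint law of the word she receives and her opponents' actions.

**Lemma 5.** *For $n\ge4$, the rule and the constants can be chosen so that, for all small $q>0$:*

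*(a) $F[0]=\hat\rho$, and $F[x]=(1-\frac1{2n})\hat\rho+\frac1{2n}\hat\rho^i$ if only $x_i$ is positive;*

*(b) $\Gamma_i(x_i,C)$ does not depend on $C$;*

*(c) for all $i$, $x_i$ and $y_i$, the intention $s(y_i)$ is a best reply conditional on $y_i$ under $\Gamma_i(x_i,C)$.*

*The rule is rational if the payoffs and $\rho$ are rational. For $n\ge3$, parts (a) and (c) hold in the variant where words are delivered intact.*

**Proof.** We describe rules by polynomials $F=\sum_vF_v\,q_1^{v_1}\cdots q_n^{v_n}$, with scalar or vector coefficients, and set $F[x]=\sum_{v\le x}F_v$. A monomial is *active* at $x$ if $v\le x$ coordinatewise.

The *$i$-view* of $F$ is obtained by setting $q_i=r$ and $q_j=q$ for $j\ne i$. Write it as $\sum_wr^wF^{i,w}(q)$, and call the $F^{i,w}$ the *$i$-sections*. If $\bar x$ bounds all exponents, then

$$
\mathbb E\big[F[x]\mid x_i\big]=\sum_{w\le x_i}F^{i,w}(q). \tag{3}
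$$

*Step 1: a rule for $\tau=0$.* With player indices taken mod $n$, define

$$
Q_k^0=q_{k+1}q_{k+2}+q_k^2,\qquad Q_k^1=q_{k+1}+q_{k+2},\qquad W_\ell=\sum_i\prod_{j\ne i}q_j^{2n\ell}.
$$

For every $k\ne i$,

$$
Q_k^0=q\,Q_k^1\quad\text{in the $i$-view}. \tag{4}
$$

Each product $\prod_kQ_k^{d_k}$ has nonnegative coefficients and degree at most $2n$. For each $i$, it contains a monomial free of $q_i$.

Let $D=2n(L+1)$. Call a vector of nonnegative integers *deep* if at most one of its entries is below $D$. Call a scalar polynomial $f$ *ample* if $f[x]\ge0$ for all $x$ and $f[x]>0$ for all deep $x$. For a small rational $\theta>0$, define

$$
E(y)=\sum_\ell\theta^\ell W_\ell\sum_dX^\ell(y,d)\prod_kQ_k^{d_k},
$$

$$
H_{i,y_i,a}=\sum_\ell\theta^\ell W_\ell\sum_{d_i}X_i^\ell(y_i,a,d_i)\,Q_i^{d_i}\prod_{k\ne i}Q_k^0 .
$$

We claim that each $E(y)$ is ample, and that $H_{i,y_i,a}$ is ample when $(i,s(y_i),a)\in P$. By Lemma 4, the first nonzero term, with index $\ell$ say, has nonnegative coefficients. Suppose that a monomial of a later term is active at $x$, or that $x$ is deep. Then all entries of $x$, except possibly one entry $x_j$, are at least $2n(\ell+1)$. A monomial of term $\ell$ that is free of $q_j$ is therefore active. It contributes a positive multiple of $\theta^\ell$, while later terms contribute $O(\theta^{\ell+1})$. This proves the claim for small $\theta$.

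Set

$$
F^0=\Big(1-\frac1{2n}\sum_jq_j-|E|\Big)\hat\rho+\frac1{2n}\sum_jq_j\hat\rho^j+E .
$$

Its total mass is the constant polynomial 1, and its exponents are at most $D$. For small $\theta$, the coefficient of $\hat\rho$ is positive at every $x$. So every coordinate of $F^0$ is ample.

By (4), in the $i$-view we have $Q_k^0Z_0+Q_k^1Z_1=Q_k^0Z(q)$ for each code of each player $k\ne i$. The $i$-view of $F^0$ is therefore a linear combination of tensors

$$
\zeta_i\otimes\bigotimes_{k\ne i}Z^k(q),\qquad Z^k\in\mathcal Z_k. \tag{5}
$$

Consider player $i$'s slack at $y_i$ against $a$ when words arrive intact and opponents play $\kappa_q$. This is a linear functional on $\mathbb R^Y$. By (1), its value on the $i$-view of $E$ is the $i$-view of $H_{i,y_i,a}$. Its values on $\hat\rho$ and $\hat\rho^j$ are nonnegative, and by Lemma 2(c) they vanish outside $P$. Using (3), we obtain two facts.

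- **(S1)** If $(i,s(y_i),a)\notin P$, this slack vanishes identically on the $i$-view of $F^0$.
- **(S2)** If $(i,s(y_i),a)\in P$, its value on $\mathbb E[F^0[x]\mid x_i]$ is at least $cq^{(n-1)D}$ for every $x_i$, where $c>0$ is a constant.

The bound in (S2) holds because all other counts reach $D$ with probability $q^{(n-1)D}$.

*Step 2: signed corrections for the noise.* Let $T=nD+2$ and $\tau_j=\gamma q_j^T$. Let $Z^s$ be the code (2) with $c=1$ and $\eta=U_k$. Its effect is $U_k$. Define an operator on $\mathbb R^{Y_k}$ by

$$
R_k\delta_y=(1+\tau_k)\delta_y-\tau_kZ^{s(y)}(q_k).
$$

It is polynomial in $q_k$, preserves total mass, and moves mass only among words with the same intention.

Apply $\bigotimes_kR_k$ to $F^0$. Then apply $\mathcal N_{\tau_j}^{-1}=(1+\tau_j)\mathrm{Id}-\tau_j\mathcal U$ to each position, where $j$ is its carrier. Call the result $F^1$.

Let $\mathcal G_C$ be the linear map that takes a signed measure on $Y$ through stages 3 and 4 of the experiment as seen by $i$. We compute its value on the corrected version of a tensor (5), in the $i$-view.

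At positions not carried by $i$, the channel cancels its inverse.For $k\ne i$, what remains is to apply to $R_kZ^k(q)$ an affine combination of $V^0$ and at most one $V^h$. Write $\varphi=\varphi(Z^k)$. By (1), the resulting measure has mass $|\varphi|$, and its image under $\kappa_q$ is $(1+\tau)\varphi-\tau|\varphi|U_k$. Stage 4 therefore produces exactly $\varphi$.

The value is thus $(R_i\zeta_i)\otimes\bigotimes_{k\ne i}\varphi(Z^k)$, whatever $C$ is. Since $R_i$ preserves intentions, this formula and (S1) show that the following linear maps vanish on the $i$-view of $F^1$:

$$
\mathcal G_C-\mathcal G_{C'},\qquad\text{and the slack under }\mathcal G_C\text{ at any }(y_i,a)\text{ with }(i,s(y_i),a)\notin P. \tag{6}
$$

These maps do not depend on $r$, so they vanish on every $i$-section of $F^1$.

*Step 3: restoring nonnegativity.* The remainder $F^1-F^0$ has coefficients of size $O(\gamma)$ and total mass zero. Its monomials belong to a fixed finite set and have degree at least $nD+1$. We will replace them by monomials with deep exponent vectors.

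For $w\le D$ put $\nu_w=\delta_w$, and for $w>D$ put $\nu_w=(1-w)\delta_0+w\delta_1$. Each $\nu_w$ is a signed measure on $\{0,\dots,D\}$ with mass 1 and mean $w$.

*Claim.* If $v$ has sum $m\ge nD+1$, then some rational signed measure on the deep vectors of sum $m$ has marginals $\nu_{v_1},\dots,\nu_{v_n}$.

By linear duality, it suffices to take functions $f_i$ with $\sum_if_i(v'_i)=0$ for all deep $v'$ of sum $m$, and to show that $\sum_i\int f_i\,d\nu_{v_i}=0$.

Fix distinct $i,j,k$ and $0\le w<m-(n-1)D$. Give coordinate $i$ the value $w$ and coordinate $j$ the value $D+1$. Give every remaining coordinate except $k$ the value $D$, and let $k$ take the balance. This vector is deep, and it stays deep when one unit moves from $j$ to $i$. Hence

$$
f_i(w+1)-f_i(w)=f_j(D+1)-f_j(D).
$$

All the $f_i$ are therefore affine on $\{0,\dots,m-(n-1)D\}$, with a common slope $b$. Evaluating at $(m-(n-1)D,D,\dots,D)$ gives $\sum_if_i(0)+bm=0$, which is the required identity. This proves the claim.

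Replace each monomial of $F^1-F^0$ by the combination of monomials that the claim provides. Add $F^0$, and call the result $F$. Choose $\bar x\ge D$ to bound all its exponents.

The $i$-sections of $F$ vanish for $w>D$. For $w\le D$, since $F^0$ has no exponent above $D$,

$$
F^{i,w}=(F^1)^{i,w}+\sum_{w'>D}\nu_{w'}(w)\,q^{w'-w}\,(F^1)^{i,w'}.
$$

So the maps (6) vanish on all $i$-sections of $F$. Moreover, the $i$-sections of $F-F^0$ are $O(q^{(n-1)D+1})$.

*Step 4: verification.* The monomials of $F-F^0$ are active only at deep $x$, where every coordinate of $F^0[x]$ is positive. For a small rational $\gamma>0$, every $F[x]$ is therefore a probability distribution.

Each monomial of $E$ and of $F-F^0$ involves at least $n-1\ge2$ variables. This gives (a).

Equations (3) and (6) give (b), and show that the slacks outside $P$ are exactly zero. For a triple in $P$, the noise changes the slack by $O(q^T)$, and $F-F^0$ changes it by $O(q^{(n-1)D+1})$. By (S2), it is positive for small $q$. This gives (c).

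If words are delivered intact, omit the operators $\mathcal N_{\tau_j}^{-1}$. The rest of the argument uses only $n\ge3$. ∎

**Proof of Theorem 2.** Each player reports a count. The mediator draws words from $F[x]$ and delivers them privately. Let the players behave as in the experiment. This behavior is completely mixed, and it converges to reporting zero and playing the intention.

By Lemma 5(c), the intention is optimal at every final information set. By Lemma 5(a), as $q\to0$, the payoff from reporting zero tends to $u_i(\rho)$. The payoff from any other report tends to

$$
\Big(1-\frac1{2n}\Big)u_i(\rho)+\frac1{2n}u_i(\rho^i). \tag{7}
$$

Reporting zero is therefore strictly optimal for small $q$, unless $i$ is disinterested, in which case every choice is optimal. The limit is a perfect equilibrium with outcome $\rho$. ∎

### A.4. Removing the mediator

We use the following theorem of Ben-Or, Goldwasser, and Wigderson (1988). Asharov and Lindell (2017) give a full proof, and the broadcasts it uses can be implemented as in Pease, Shostak, and Lamport (1980).

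**Secure computation theorem.** *Let $n\ge4$, and let $f$ map profiles of inputs from finite sets to profiles of outputs. There is a protocol with finitely many rounds of simultaneous bilateral private messages, finite alphabets, and private randomization, that has the following property. Suppose one player behaves arbitrarily and the others follow the protocol. Then the joint law of her observations and their outputs is exactly that of an ideal interaction, for every input profile. In the ideal interaction, she submits some input to a trusted evaluator of $f$ and generates her observations from her own input, randomness, and output.*

**Proof of Theorem 1.** Take the rational rule $F$ of Lemma 5. Choose an integer $B$ and a function $y^\circ(x,\omega)$ whose law is $F[x]$ when $\omega$ is uniform on $\mathbb Z_B$.

*The game.* There are four stages before $G$ is played.

1. **Keys.** For each $j$, player $j+1$ announces a string $\xi_j$ to everyone except $j$. It consists of a number $\omega_j\in\mathbb Z_B$ and, for each $k\ne j$, a number $p_{jk}\in\mathbb Z_{\bar x+1}$ and a permutation $\pi_{jk}$ of $\Sigma_k$. Put $\omega=\sum_j\omega_j$ and $p_k=\sum_{j\ne k}p_{jk}$. Let $\pi_k$ be the composition of the $\pi_{jk}$ in a fixed order. Player $k$ knows $p_k$ and $\pi_k$.

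2. **Counts.** Each player $k$ publicly announces $z_k\in\mathbb Z_{\bar x+1}$. Her count is defined as $x_k=z_k-p_k$.

3. **Computation.** The players exchange messages according to the schedule of a secure protocol for the following function $f$. A player's input is $z$ together with the strings she knows. The function recovers each of these objects by majority among the reports of it, and computes $y^\circ(x,\omega)$. For each $k$ and $h$, it gives the carrier of position $h$ of player $k$'s word the *ciphertext* $\pi_k(y^\circ_{k,h})$.

4. **Delivery.** Simultaneously, each carrier sends one symbol privately to the corresponding recipient. Player $k$ applies $\pi_k^{-1}$ to the three symbols she receives, obtaining a word $y_k$.

Each string is known to at least three players. So if everyone else submits her true input, a single player's input has no effect on $f$.

*The completely mixed profile $\beta^q$.* In stage 1, strings are drawn uniformly. In stage 2, counts are drawn as in the experiment. In $G$, player $k$ plays $(\kappa_q(y_k)+\tau U_k)/(1+\tau)$.

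For stages 3 and 4, number the computation rounds $1,\dots,K$ and the delivery round $K+1$. Fix player $j$'s input. Let $b_j(o\mid w)$ be the probability that she sends the message sequence $o=(o_1,\dots,o_{K+1})$ when she receives $w=(w_1,\dots,w_K)$, if she follows the secure protocol and then forwards her ciphertexts. This function is *causal*: the marginal of $o_{\le h}$ depends only on $w_{<h}$.

Let $\mathcal N$ apply the channel $\mathcal N_{\varepsilon_h}$ independently to each message of round $h$, with $\varepsilon_{K+1}=\tau$. Define

$$
b_j'(o\mid w)=\sum_{o'}\mathcal N(o\mid o')\,b_j(o'\mid w),\qquad
\tilde b_j(o\mid w)=\sum_{w'}b_j'(o\mid w')\,\mathcal N^{-1}(w'\mid w). \tag{8}
$$

Thus she adds noise to what she sends and formally removes noise from what she receives. Both $\mathcal N$ and $\mathcal N^{-1}$ preserve mass message by message, so $\tilde b_j$ is causal and sums to one over $o$.

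We claim that $\tilde b_j>0$ for suitable $\varepsilon_1,\dots,\varepsilon_K>0$. The term $w'=w$ in (8) is at least $b_j'(o\mid w)>0$. If $w'$ first differs from $w$ in round $h$, then $|\mathcal N^{-1}(w'\mid w)|=O(\varepsilon_h)$, and causality gives

$$
b_j'(o\mid w')\le b_j'(o_{\le h}\mid w)\le \frac{C_0\,b_j'(o\mid w)}{\prod_{h'>h}\varepsilon_{h'}^{\,n}}
$$

for a constant $C_0$. Choose $\varepsilon_K,\dots,\varepsilon_1$ in that order, each small relative to the denominator above. The term $w'=w$ then dominates, which proves the claim.

Ratios of successive marginals of $\tilde b_j$ now define a completely mixed behavior strategy. We use it in stages 3 and 4.

*Player $i$'s decision problem.* Let the others use $\beta^q_{-i}$, and let $i$ behave arbitrarily.

She does not observe $\xi_i$. After stage 1, therefore, $\omega$ and the $p_k$ and $\pi_k$ with $k\ne i$ are independent and uniform from her point of view. The announcements $z_{-i}$ reveal nothing about $x_{-i}$. The correct ciphertexts $c^i$ assigned to her reveal nothing about $(x_{-i},\omega)$ either, since she has at most one for each recipient.

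Now multiply the functions $\tilde b_j$ for $j\ne i$, and sum over the stage 3 messages that these players send to one another. On each such link, the sender's $\mathcal N$ cancels the receiver's $\mathcal N^{-1}$. What remains is a signed combination of executions in which all players other than $i$ follow the protocol without error, while $i$ sends a fixed sequence of messages. Noise is applied only to what $i$ observes in stage 3 and to the others' stage 4 messages.

In each of these executions, the secure computation theorem implies that the others obtain their correct ciphertexts. It also implies that the law of player $i$'s observations depends only on her input and $c^i$. Both properties are preserved under linear combinations. Consequently:

- Given her input and $c^i$, what she sends and receives in stage 3 is independent of the variables she does not know and of the others' stage 4 messages.
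- The others' stage 4 messages are their correct ciphertexts, passed independently through $\mathcal N_\tau$.

Next condition on $c^i$ and on everything $i$ knows when she sends her stage 4 messages, including those messages. If she sends the correct ciphertext to $k$, that symbol arrives intact. If she sends another, it decrypts to a uniformly drawn different symbol, because $\pi_k$ is uniform subject to one prescribed value. These events are independent across recipients.

The joint law of $y_i$ and her opponents' actions is therefore $\Gamma_i(x_i,C)$ for some pattern $C$. By Lemma 5(b), it depends only on $x_i$.

*Optimality.* It follows that player $i$ is exactly indifferent at all her information sets in stages 1, 3 and 4. By Lemma 5(c), her intention is optimal at every final information set. By (7), the count $x_i=0$ is optimal in stage 2 for small $q$.

Take a sequence $q\to0$ along which $\beta^q$ converges. The limit chooses count zero and plays the intention, so every choice it uses is optimal against $\beta^q$. It is therefore perfect, and its outcome is $\rho$ by Lemma 5(a).

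Finally, suppose player $i$ disregards her own future trembles. Her best continuation payoff still depends only on $x_i$, is attained by playing the intention, and is maximized at $x_i=0$. The equilibrium is thus quasi-perfect as well. ∎
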